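# THE COST OF THE IMPLICIT STEP IN ALGORITHMS FOR GENERALIZED VARIATIONAL INEQUALITIES AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

*Each iteration of an algorithm of Yao and Zhu solves an equation $\varphi(x)=b$, where $\varphi$ is a strongly monotone map of a closed convex set $C$ onto itself. We determine the cost of this step when $\operatorname{diam}C\le1$, $\varphi$ is $\frac14$-strongly monotone and $\varphi^{-1}$ is $\frac1L$-strongly monotone. For $L$ above and $\varepsilon$ below absolute constants, $\Theta(L\log(1/\varepsilon))$ evaluations are necessary and sufficient, in the worst case, to reach $\|\varphi(x)-b\|\le\varepsilon$. The lower bound holds for deterministic methods on an explicit polytope, and for randomized methods that access $C$ through a bounded number of projections. It also holds for approximating the solution of the generalized variational inequality itself. If $C$ contains a given ball of radius $r$, then $O((r\varepsilon)^{-2}\log^2L)$ evaluations suffice for the step. Thus, at fixed accuracy, the shape of $C$ can raise the cost from polylogarithmic to linear in $L$.*

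**Keywords:** Generalized variational inequality, strongly monotone surjection, implicit iteration, oracle complexity, lower bound.

**MSC2020:** 47J20, 47H05, 65K15, 68Q17.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$. Given $f:C\to H$ and $\varphi:C\to C$, the generalized variational inequality of Noor ([10, 11]) asks for $x^\dagger\in C$ with

$$\langle f(x^\dagger),\varphi(x)-\varphi(x^\dagger)\rangle\ge0,\quad\forall x\in C.\tag{1}$$

We write $Sol(C,f,\varphi)$ for its solution set, and $Sol(C,f)$ when $\varphi=I$. Yao and Zhu [15] studied the problem

$$x^\dagger\in Sol(C,f,\varphi),\qquad\varphi(x^\dagger)\in Sol(C,g)\cap Fix(S).\tag{2}$$

In their work $\varphi$ is strongly monotone and weakly continuous with $\varphi(C)=C$, $f$ is inverse strongly $\varphi$-monotone, $g$ is relaxed cocoercive, and $S$ is asymptotically pseudocontractive. Under further conditions they proved that their iterates satisfy $\varphi(x_n)\to\varphi(x^\dagger)$, and hence $x_n\to x^\dagger$. Their iteration ends with the implicit step

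$$\varphi(x_{n+1})=(1-\eta)\varphi(x_n)+\eta w_n.\tag{3}$$

We ask how efficient a method can be if it may only evaluate $\varphi$, and so has to pay for (3) or do without it.

Let $L$ be a Lipschitz constant of $\varphi$. For strongly monotone problems, upper and lower bounds proportional to the condition number are known ([9, 4, 17]). They do not settle our question, because a self-map of a bounded set has bounded values. For such a map, $O(\varepsilon^{-2})$ evaluations locate $\varphi^{-1}(b)$ to within $\varepsilon$, whatever $L$ is. Recursive regularization ([1, 5, 3, 16]) also makes the usual variational inequality residual small, at a cost only polylogarithmic in $L$. At fixed accuracy, therefore, no lower bound for these two criteria can be polynomial in $L$. But (3) requires the value $\varphi(x)$ itself to be accurate, including its component normal to $C$.

The purpose of this paper is to show that this requirement can be exponentially more expensive. We work on sets of diameter at most one, with $\varphi$ being $\frac14$-strongly monotone and $\varphi^{-1}$ being $\frac1L$-strongly monotone. If $C$ contains a given ball, the hypothesis $\varphi(C)=C$ removes the normal component, and the cost is polylogarithmic in $L$ (Theorem 3.1). Our main result, Theorem 3.2, constructs self-surjections of thin convex sets for which the cost is $\Omega(L\log(1/\varepsilon))$, for large $L$ and small $\varepsilon$. This order is optimal for (3). The same lower bound holds for approximating the solution of (1) in norm, so it cannot be avoided by redesigning the algorithm. We know of no earlier lower bound for such self-surjections that is polynomial in $L$ at fixed accuracy.

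The upper bounds adapt standard methods. In the lower bound, the adversary who selects the largest unused coordinate and its sign is that of Nemirovski and Yudin [8]; see also [6]. Hiding coordinates from a randomized method follows [14, 2]. The new part is the surjection. It slides a flat facet of $C$ onto an $\ell^1$-cone, so that a residual spread thinly over many coordinates becomes a Euclidean error independent of $L$.

## 2. Preliminaries

We denote by $P_C$ the metric projection onto $C$ and by $N_C(x)$ the normal cone at $x$. For $\tau>0$, the three statements $z\in Sol(C,G)$, $-G(z)\in N_C(z)$ and $z=P_C[z-\tau G(z)]$ are equivalent. An operator $G$ is $\sigma$-strongly monotone if $\langle G(x)-G(y),x-y\rangle\ge\sigma\|x-y\|^2$ for all $x,y\in C$. For real $\tau$ and $c\ge0$, put $\tau^+=\max\{\tau,0\}$ and $[\tau]_0^c=\min\{\tau^+,c\}$.

**Lemma 2.1** (see [7]). *If $C\subset\mathbb R^d$ is compact and $G$ is continuous, then $Sol(C,G)\ne\emptyset$. In any Hilbert space, if $G$ is Lipschitz and strongly monotone, then $Sol(C,G)$ is a singleton.*

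**Lemma 2.2.** *Let $D\subset\mathbb R^d$ be compact and convex, and let $\Phi:D\to D$ be continuous. Suppose that for each $u\in D$ there is $\tau>0$ with $u-\tau(\Phi(u)-u)\in D$. Then $\Phi(D)=D$.*

*Proof.* Given $y\in D$, Lemma 2.1 yields $u\in D$ with $\nu:=y-\Phi(u)\in N_D(u)$. The hypothesis gives $\langle\nu,\Phi(u)-u\rangle\ge0$. Hence $\|\nu\|^2=\langle\nu,y-u\rangle-\langle\nu,\Phi(u)-u\rangle\le0$. □

**Lemma 2.3.** *Let $\operatorname{diam}C\le1$, and let $\varphi:C\to C$ be Lipschitz and $\frac14$-strongly monotone. For $b,x_0\in C$ and $\lambda\ge0$, put $G(x)=\varphi(x)-b+\lambda(x-x_0)$ and*

$$x_{k+1}=P_C\Big[x_k-\frac{G(x_k)}{(\lambda+\frac14)(k+1)}\Big].$$

*Write $\mathcal R_N(b,\lambda,x_0)=x_N$. Then the point $z\in Sol(C,G)$ satisfies*

$$\|\mathcal R_N(b,\lambda,x_0)-z\|\le\frac1{(\lambda+\frac14)\sqrt N}.\tag{4}$$

*Proof.* The operator $A=\varphi-\frac14I$ is monotone, so $\|Ax-Az\|\le\|\varphi(x)-\varphi(z)\|\le1$. By the fixed point equation for $z$ and the nonexpansiveness of $P_C$,

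$$(k+1)^2\|x_{k+1}-z\|^2\le\Big\|k(x_k-z)-\frac{Ax_k-Az}{\lambda+\frac14}\Big\|^2\le k^2\|x_k-z\|^2+(\lambda+\tfrac14)^{-2}.$$

Summing over $0\le k<N$ gives (4). □

## 3. Main results

Let $L\ge1$ and $0<\varepsilon<1$. We use the following conditions, in which $x,y\in C$ are arbitrary.

(A1): $\operatorname{diam}C\le1$;

(A2): $\varphi:C\to C$ is $\frac14$-strongly monotone and $\varphi(C)=C$;

(A3): $\|\varphi(x)-\varphi(y)\|^2\le L\langle\varphi(x)-\varphi(y),x-y\rangle$;

(A4): $\|(\varphi-f)(x)-(\varphi-f)(y)\|\le\frac12\|\varphi(x)-\varphi(y)\|$.

Condition (A3) says that $\varphi^{-1}$ is $\frac1L$-strongly monotone, and it makes $\varphi$ $L$-Lipschitz. Condition (A4) describes a well-conditioned, $\frac23$-inverse strongly $\varphi$-monotone operator $f$. Under (A2) and (A4), the map $y\mapsto P_C[y-f(\varphi^{-1}(y))]$ is a $\frac12$-contraction of $C$. Hence (1) has a unique solution $x^\dagger$, and $\varphi(x^\dagger)$ is the fixed point of this map.

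We consider two tasks.

(T1): Under (A1)–(A3), given $b\in C$, find $x\in C$ with $\|\varphi(x)-b\|\le\varepsilon$.

(T2): Under (A1)–(A4), find $x\in C$ with $\|x-x^\dagger\|\le\varepsilon$.

A *method* knows $L$ and $\varepsilon$. It may evaluate $\varphi$, together with $f$ in (T2), at adaptively chosen points of $C$. It may also apply $P_C$ and perform arbitrary computations. Its *cost* is the number of evaluations.

**Algorithm 3.1.** *Take $\bar x\in C$, and put $K=\lceil L\rceil$ and $J=\lceil8L\ln(4/\varepsilon)\rceil$. Compute*

$$x_0=\mathcal R_K(b,0,\bar x),\qquad x_{k+1}=P_C[x_k-L^{-1}(\varphi(x_k)-b)].$$

*Return a point $x_k$, $k<J+K$, for which $\|\varphi(x_k)-b\|$ is smallest.*

**Algorithm 3.2.** *Suppose that $C$ contains a given ball with centre $x_0$ and radius $r$. Put $K=\lceil\log_2(4L)\rceil$, $N=\lceil16K/(r\varepsilon)^2\rceil$ and $b'=(1-\frac\varepsilon2)b+\frac\varepsilon2x_0$. Compute*

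$$x_{i+1}=\mathcal R_N(b',\lambda_i,x_i),\qquad\lambda_i=(2^i-1)/4,\quad0\le i\le K,$$

*and return $x_{K+1}$.*

**Theorem 3.1.**

(i) *Algorithm 3.1 solves (T1) at cost $2\lceil L\rceil+\lceil8L\ln(4/\varepsilon)\rceil$.*

(ii) *If $C$ contains a given ball of radius $r$, Algorithm 3.2 solves (T1) at cost $O((r\varepsilon)^{-2}\log^2(4L))$.*

(iii) *Task (T2) reduces to $\lceil\log_2(8/\varepsilon)\rceil$ instances of (T1) with accuracy $\varepsilon/16$, and as many further evaluations.*

*Proof.* (i) Put $z=\varphi^{-1}(b)$, $d_k=\|x_k-z\|$ and $\beta_k=\langle\varphi(x_k)-b,x_k-z\rangle$. By (4), $d_0^2\le16/L$. By (A3) and (A2),

$$d_{k+1}^2\le d_k^2-\beta_k/L\le\big(1-\tfrac1{4L}\big)d_k^2.$$

Therefore $\sum_{k=J}^{J+K-1}\|\varphi(x_k)-b\|^2\le L\sum_{k\ge J}\beta_k\le L^2d_J^2$. The smallest term is at most $Ld_J^2\le16e^{-J/(4L)}\le\varepsilon^2$.

(ii) Let $z_i$ be the point approximated by $x_{i+1}$ in Lemma 2.3. Then

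$$w_i:=\lambda_i(x_i-z_i)\in\varphi(z_i)-b'+N_C(z_i),\qquad w_0=0.$$

Monotonicity gives $\langle w_{i+1}-w_i,w_{i+1}\rangle\le\lambda_{i+1}\langle w_{i+1}-w_i,x_{i+1}-z_i\rangle$. Completing the square and using (4), we get

$$\|w_{i+1}\|^2\le\|w_i\|^2+\lambda_{i+1}^2\|x_{i+1}-z_i\|^2\le\|w_i\|^2+4/N.$$

Thus $\|w_K\|\le r\varepsilon/2$, and so $y=b'+w_K$ lies in $C$. Both $z_K$ and $\varphi^{-1}(y)$ belong to $Sol(C,\varphi-y)$, whence $\varphi(z_K)=y$. Since $r\le\frac12$,

$$\|\varphi(x_{K+1})-b\|\le L2^{2-K}N^{-1/2}+r\varepsilon/2+\varepsilon/2\le\varepsilon.$$

(iii) Starting from any $x_0\in C$, let $x_{j+1}$ solve (T1) with target $P_C[\varphi(x_j)-f(x_j)]$ and accuracy $\varepsilon/16$. Induction gives $\|\varphi(x_j)-\varphi(x^\dagger)\|\le2^{-j}+\varepsilon/8$. By (A2), $\|x_j-x^\dagger\|$ is at most four times this. □

We now show that the cost in (i) has the best possible order.

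**Theorem 3.2.** *Let $L\ge1800$ and $0<\varepsilon\le e^{-32}$, and put*

$$n=\big\lfloor L/1800\big\rfloor\,\big\lfloor\tfrac12\ln(1/\varepsilon)\big\rfloor.$$

*The following statements hold for each of the tasks (T1) and (T2).*

(i) *There is a polytope $C$ in a space of dimension $n+3$, satisfying (A1) and containing a ball of radius $1/(71\sqrt n)$, on which every deterministic method has worst-case cost at least $n$. This holds even if the method knows $C$ completely.*

(ii) *For every integer $T$ there is a finite-dimensional space with the following property. Every randomized method that makes fewer than $n$ evaluations, and otherwise accesses $C$ through at most $T$ projections, fails with probability greater than $\frac13$ on some admissible data.*

*Proof.* Put

$$M=\lfloor L/1800\rfloor,\quad m=\lfloor\tfrac12\ln(1/\varepsilon)\rfloor\ge16,\quad\xi=\frac1{7n},\quad\Lambda=300M,$$

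so that $n=mM$. Fix $d\ge n$ and $0\le\delta\le e^{-m}/(8n^2)$. In particular, $7n\delta\le\xi$. Part (i) will use $d=n$ and $\delta=0$.

The hidden data are orthonormal vectors $e_1,\dots,e_n\in\mathbb R^d$, each of which is a standard basis vector up to sign. Write $|\cdot|$ for the Euclidean norm and $u_j=\langle u,e_j\rangle$. Define

$$\theta(\tau)=(|\tau|-\delta)^+,\qquad\Gamma(u)=\sum_{j=1}^n\theta(u_j),\qquad\hat u=\sum_{j=1}^n\operatorname{sgn}(u_j)\theta(u_j)e_j,$$

$$\psi=\Gamma/\sqrt m,\qquad D=\{u\in\mathbb R^d:|u|\le2,\ \Gamma(u)\le1\}.$$

Steps 1–3 construct a family of self-surjections of $D$. Step 4 assembles them into $\varphi$, and Steps 5–7 show that $\varphi$ is hard to invert.

**Step 1. An auxiliary variational inequality.** For $a\in[0,1]$ and $u\in D$, put $\omega=\frac am\min\{1,2-|u|\}$. Let $\Sigma=\{p\in\mathbb R^{2n}_+:\sum_ip_i\le1\}$. For $p\in\Sigma$, write $P_i=p_1+\dots+p_i$, $\mu=P_{2n}$ and $q_j=(\delta-u_j-\omega p_{2j-1})^+$, and set

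$$\ell_{2j-1}=u_j+\xi+3(n+1-j)\delta+\tfrac12q_j,\qquad\ell_{2j}=-u_j-3\xi.$$

Below, $\Delta$ denotes an unprimed quantity minus the corresponding primed one. We have

$$\sum_i\Delta P_i\,\Delta p_i=\tfrac12\big(|\Delta p|^2+|\Delta\mu|^2\big).\tag{5}$$

For fixed $(a,u)$, each $\ell_i$ is a nonincreasing function of $p_i$ alone. So the Lipschitz map $p\mapsto(\xi P_i-\ell_i)_i$ is strongly monotone. From now on, $p$ is the unique solution of its variational inequality on $\Sigma$. It is characterized by the existence of $\lambda\ge0$ such that

$$\ell_i\le\xi P_i+\lambda\ \text{ for all }i,\quad\text{with equality if }p_i>0,\qquad\lambda(1-\mu)=0.\tag{6}$$

Define

$$z=\sum_{j=1}^n(p_{2j-1}-p_{2j})e_j,\qquad v=\Phi_a(u)=u+\omega(z-\hat u).$$

Then $\Phi_0=I$ and $|z-\hat u|\le2$. If $u_j\le\delta$, then $q_j\le\delta-u_j$, and so

$$\ell_{2j-1}\le\xi+\tfrac12(u_j+7n\delta)\le2\xi.\tag{7}$$

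From (6) and (7) we obtain

$$p_{2j-1}>0\ \Rightarrow\ u_j\ge-2\xi(1-P_{2j-1})-7n\delta\ge-3\xi,\qquad p_{2j}>0\ \Rightarrow\ u_j<-3\xi.\tag{8}$$

In particular, $p_{2j-1}p_{2j}=0$.

**Step 2. The basic estimate.** We claim that any two pairs $(a,u)$, $(a',u')$ satisfy

$$\langle\Delta v,\Delta u\rangle\ge\tfrac14|\Delta u|^2-|\Delta a|^2+\frac{|\Delta v|^2+|\Delta\psi(v)|^2}{\Lambda}.\tag{9}$$

Put $U=|\Delta u|$, $A=|\Delta a|$, $W=|\Delta\omega|\le(A+U)/16$ and $E=\frac{\omega\xi}2(|\Delta p|^2+|\Delta\mu|^2)$. Adding the two variational inequalities and using (5) gives

$$\omega\langle\Delta u,\Delta z\rangle+\tfrac\omega2\sum_j\Delta q_j\,\Delta p_{2j-1}\ge E.$$

The map $\tau\mapsto\tau^+$ is firmly nonexpansive, and $\Delta(\omega p)=\omega\Delta p+(\Delta\omega)p'$. Hence

$$\omega\sum_j\Delta q_j\,\Delta p_{2j-1}\le-|\Delta q|^2+|\Delta q|(U+W).$$

It follows that $\omega\langle\Delta u,\Delta z\rangle\ge E+\frac14|\Delta q|^2-\frac14(U+W)^2$. Moreover,

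$$\Delta v=(\Delta u-\omega\Delta\hat u)+\omega\Delta z+(\Delta\omega)(z'-\hat u'),\tag{10}$$

and each coordinate of $\Delta\hat u$ lies between $0$ and the same coordinate of $\Delta u$. Therefore

$$\begin{aligned}\langle\Delta v,\Delta u\rangle&\ge E+\tfrac14|\Delta q|^2+\tfrac{11}{16}U^2-\tfrac52UW-\tfrac14W^2\\&\ge E+\tfrac14|\Delta q|^2+\tfrac12U^2-\tfrac14A^2.\end{aligned}$$

The last line uses $\frac5{32}UA\le\frac1{40}U^2+\frac{125}{512}A^2$ and $\frac14W^2\le\frac1{512}(U^2+A^2)$.

Let $Q=\langle\Delta v,\Delta u\rangle-\frac14U^2+A^2$. The preceding inequality shows that

$$\max\{U,A,|\Delta q|\}\le2\sqrt Q,\qquad W\le\tfrac14\sqrt Q,\qquad\omega^2(|\Delta p|^2+|\Delta\mu|^2)\le14MQ.$$

By (10), $|\Delta v|\le U+\sqrt2\,\omega|\Delta p|+2W\le8\sqrt{MQ}$.

To estimate $\psi(v)$, put $\tilde u=u-\omega\hat u$ and

$$\kappa_j=(\delta-u_j)^+-q_j=\min\{\omega p_{2j-1},(\delta-u_j)^+\}.$$

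We have the identity

$$\theta(v_j)=\omega(p_{2j-1}+p_{2j})+\theta(\tilde u_j+\kappa_j)-\kappa_j.\tag{11}$$

Indeed, if $p_{2j}>0$, then $p_{2j-1}=\kappa_j=0$ and $\tilde u_j\le-\delta$ by (8). If $p_{2j}=0$, then either $\kappa_j=\omega p_{2j-1}$ or $\tilde u_j+\kappa_j\ge\delta$. In each case (11) is immediate. Summing over $j$ and taking differences yields

$$|\Delta\Gamma(v)|\le|\Delta(\omega\mu)|+\sum_j\big(|\Delta\tilde u_j|+2|\Delta\kappa_j|\big)\le\omega|\Delta\mu|+2W+\sqrt n\,(3U+2|\Delta q|).$$

Since $n/m=M$, we get $|\Delta\psi(v)|\le15\sqrt{MQ}$. As $8^2+15^2\le300$, (9) follows. In particular, $\Phi_a$ is continuous.

**Step 3. $\Phi_a(D)=D$.** We have $\Gamma(v)\le(1-\omega)\Gamma(u)+\omega\le1$ and $|v|\le|u|+2\omega\le2$. Thus $\Phi_a(D)\subset D$.

The hypothesis of Lemma 2.2 is clear at interior points. It is also clear when $|u|=2$, since then $\omega=0$. Suppose that $|u|<2$ and $\Gamma(u)=1$. Then some $|u_j|\ge7\xi$, so some $\ell_i\ge4\xi$. By (6), $\lambda\ge3\xi$ and $\mu=1$. By (6)–(8), $p_{2j-1}>0$ forces $u_j>\delta$, and $p_{2j}>0$ forces $u_j<-\delta$. Consequently $\Gamma$ is affine near $u$ along the direction $z-\hat u$, with slope $\mu-\Gamma(u)=0$. So Lemma 2.2 applies.

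**Step 4. The set $C$ and the operator $\varphi$.** For $x=(s,u,t,\zeta)\in H=\mathbb R\times\mathbb R^d\times\mathbb R^2$, put $\|x\|^2=100s^2+|u|^2+t^2+\zeta^2$. Let

$$C=\{x:\ 0\le s\le7,\ \ u\in D,\ \ (s-4+\psi(u))^+\le t\le s+1,\ \ |\zeta|\le1\}.$$

This compact convex set has diameter less than $71$. It contains the ball of radius $1/\sqrt n$ about $(\frac32,0,1,0)$. At the end we divide the norm by $71$, which gives (A1) and does not affect (A2)–(A4). Define

$$\varphi(x)=(\bar s,v,t+c,\zeta),$$

where

$$\bar s=\min\{4s,\tfrac{s+7}2\},\qquad a=[3-s]_0^1,\qquad v=\Phi_a(u),\qquad c=\big[\bar s-4+\psi(v)+\Lambda t\big]_0^{\bar s-s}.$$

We first check that $\varphi(C)=C$. The map $s\mapsto\bar s$ is a bijection of $[0,7]$ with $\bar s\ge s$. For fixed $(s,u)$, the map $t\mapsto t+c$ is continuous and increasing. By Step 3, it suffices to match the endpoints of the $t$-intervals.

- At $t=s+1$ we have $c=\bar s-s$, so $t+c=\bar s+1$.
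- Suppose that the lower endpoint is $t=0$. Then $s-4+\psi(v)\le0$, because either $s\le3$ or $v=u$. Hence $t+c=(\bar s-4+\psi(v))^+$.
- Suppose that the lower endpoint is $t=s-4+\psi(u)>0$. Then $s>3$, $v=u$ and $c=\bar s-s$. Hence $t+c=\bar s-4+\psi(v)>0$.

Next we prove the inequalities in (A2) and (A3). Write $\Delta c=c_1+c_2$, where $c_1$ comes from changing the argument of the bracket with its upper limit fixed, and $c_2$ comes from changing that limit. Put $\beta=\Delta\bar s+\Delta\psi(v)$. Then $|c_2|\le3|\Delta s|$ and $c_1(\beta+\Lambda\Delta t)\ge c_1^2$. Therefore

$$\begin{aligned}(\Delta t+\Delta c)\Delta t&\ge\tfrac12|\Delta t|^2-\tfrac12c_2^2+\frac{c_1^2-\beta^2}{2\Lambda}\\&\ge\tfrac12|\Delta t|^2-6|\Delta s|^2+\frac{c_1^2}{2\Lambda}-\frac{|\Delta\psi(v)|^2}\Lambda.\end{aligned}$$

Add (9), and use $|\Delta a|\le|\Delta s|$ and $100\Delta\bar s\,\Delta s\ge50|\Delta s|^2$. The terms containing $\Delta\psi(v)$ cancel, and we obtain

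$$\langle\Delta\varphi,\Delta x\rangle\ge\tfrac14\|\Delta x\|^2+\frac{|\Delta v|^2+c_1^2}{2\Lambda}.$$

This proves (A2). It also gives

$$\|\Delta\varphi\|^2\le17\|\Delta x\|^2+3(|\Delta v|^2+c_1^2)\le6\Lambda\langle\Delta\varphi,\Delta x\rangle,$$

which proves (A3), since $6\Lambda\le L$.

**Step 5. Points that reveal little have a large residual.** Put $b=(4,0,0,0)\in C$ and $\rho=e^{-m}$. Suppose that $x\in C$ satisfies, for some $k\le n$,

$$u_k\ge-\delta,\qquad|u_j|\le u_k+2\delta\quad(k<j\le n).\tag{12}$$

We claim that $p_i=0$ for $i>2k$, that $p$ is determined by $\omega,u_1,\dots,u_k$, and that

$$\|\varphi(x)-b\|\ge\rho.\tag{13}$$

Solve (6) with only the first $2k$ variables, and extend the solution by zeros. For $j>k$ and $i\in\{2j-1,2j\}$,

$$\ell_i\le|u_j|+\delta+\xi+3(n+1-j)\delta\le\ell_{2k-1}\le\xi P_i+\lambda.$$

So the extension satisfies all of (6), which proves the first two claims. Since $\ell_{2k-1}\ge\xi$, (6) also forces $\mu=1$.

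If $s>2$, then $\bar s>\frac92$. If $|u|>1$, then $|v|>\frac78$. In both cases (13) is clear. Otherwise $\omega=1/m$. Put $R_i=1-P_i$, so that $R_0=1$ and $R_{2n}=0$. For $i\in\{2j-1,2j\}$, let $\alpha_i=\theta(v_j)+8n\delta$ if $p_i>0$, and let $\alpha_i=0$ otherwise. Then

$$p_i/m\le\alpha_i+2\xi R_i.$$

For even $i$ this follows from (11). For odd $i$ with $p_i>0$ it follows from (8) and $\theta(v_j)\ge\min\{u_j,0\}+p_i/m-\delta$. Thus $R_{i-1}\le(1+2m\xi)R_i+m\alpha_i$. Iterating and using $p_{2j-1}p_{2j}=0$, we find

$$1\le m(1+2m\xi)^{2n}\sum_i\alpha_i\le me^{4m/7}\big(\Gamma(v)+8n^2\delta\big).$$

For $m\ge16$ we have $e^{3m/7}\ge3m^{3/2}$, so $\psi(v)\ge m^{-3/2}e^{-4m/7}-e^{-m}\ge2\rho$. Finally, $\varphi(x)\in C$ gives

$$\psi(v)\le(t+c)+|\bar s-4|\le2\|\varphi(x)-b\|,$$

and (13) follows.

For (T2), let $\mathbf e=(0,0,0,1)$ and

$$f_\pm(x)=\varphi(x)-b\mp\tfrac12\big(\rho-\|\varphi(x)-b\|\big)^+\mathbf e.$$

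Both operators satisfy (A4). They vanish where $\varphi(x)=b\pm\frac\rho3\mathbf e$, so the corresponding solutions of (1) have last coordinates $\pm\rho/3$. At every point satisfying (13), both operators equal $\varphi-b$.

Hence a run whose evaluation points and output all satisfy (13) has error at least $\rho$ in (T1). In (T2) it has error at least $\rho/3$ for one of the two signs. After rescaling, these errors exceed $\varepsilon$, because $\rho/213>e^{-2m}\ge\varepsilon$.

**Step 6. Proof of (i).** Take $d=n$ and $\delta=0$. Then $\hat u=u$, $\Gamma$ is the $\ell^1$-norm, and $D$ is its unit ball. So $C$ is a polytope independent of the hidden data.

Consider a method making fewer than $n$ evaluations, and regard its output as one more evaluation point. At its $k$-th point, choose an unused coordinate of $u$ with the largest absolute value. Let $e_k$ be the corresponding basis vector, signed so that $u_k\ge0$. Then (12) holds however the later vectors are chosen. By Step 5, the value of $\varphi$ does not depend on those later choices, so we can return it, together with $f=\varphi-b$.

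At the end, complete $e_1,\dots,e_n$ arbitrarily. All answers are consistent with the resulting instance, and all points satisfy (13). The method therefore fails.

**Step 7. Proof of (ii).** Take $\delta=e^{-m}/(8n^2)$. Let $e_1,\dots,e_n$ be distinct standard basis vectors chosen uniformly at random, and choose the sign in $f_\pm$ uniformly and independently.

For $0\le k\le n$, define $C_k$ and $\varphi_k$ by the formulas above, retaining only the indices $j\le k$ and $i\le2k$ and keeping all constants. These objects depend only on $e_1,\dots,e_k$. We have $C\subset C_k\subset C_0$, and the formula for $\varphi_k$ makes sense on $C_0$.

Simulate the method, again regarding its output as an evaluation point. Answer the $k$-th evaluation with $\varphi_k$ and $\varphi_k-b$. After exactly $k$ evaluations, answer projection calls with $P_{C_k}$. Stop if the method exceeds its budget or names an evaluation point outside $C_0$.

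Call the answers given by $P_{C_k}$ and the $(k+1)$-st evaluation point the *points of phase $k$*. They are determined by the method's random seed and $e_1,\dots,e_k$. There are at most $T+n$ points in all phases together. Each has $|u|\le2$, so at most $4/\delta^2$ of its $u$-coordinates exceed $\delta$ in absolute value.

Let $\mathcal G$ be the event that, for every $k$, all points of phase $k$ have $|u_j|\le\delta$ for all $j>k$. A union bound gives

$$\Pr(\mathcal G)\ge1-\frac{4n(T+n)}{\delta^2(d-n)}\ge\frac9{10}$$

when $d$ is large enough.

On $\mathcal G$, the simulated and true runs coincide, by induction on the calls. Indeed, an answer of $P_{C_k}$ lies in $C\subset C_k$, so it is also the answer of $P_C$. The $k$-th evaluation point satisfies (12). By Step 5, for $j>k$ we then have $v_j=u_j$ and $\theta(v_j)=0$. Thus $\varphi_k=\varphi$ and $f_\pm=\varphi-b$ at that point.

So on $\mathcal G$ all evaluation points satisfy (13), and the run is independent of the sign. The average failure probability is at least $9/20$ for either task. Some fixed instance has at least this failure probability. □

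Combining the two theorems gives the following consequences.

**Corollary 3.1.** *For $L\ge1800$ and $0<\varepsilon\le e^{-32}$, the optimal deterministic worst-case cost of (T1) is $\Theta(L\log(1/\varepsilon))$. That of (T2) is $\Omega(L\log(1/\varepsilon))$ and $O(L\log^2(1/\varepsilon))$. All implied constants are absolute.*

**Corollary 3.2.** *Fix $0<\varepsilon\le e^{-32}$, and restrict attention to sets containing a given ball of radius $r$. If $\min\{L,r^{-2}\}$ exceeds an absolute constant, the optimal deterministic worst-case cost of each task is*

$$\Omega\big(\min\{L,r^{-2}\}\big)\quad\text{and}\quad O_\varepsilon\big(\min\{L,r^{-2}\log^2L\}\big).$$

*Proof.* The upper bound is Theorem 3.1. For the lower bound, put $M=\lfloor\min\{L/1800,(284r)^{-2}\}\rfloor$. Apply Theorem 3.2(i) with constant $1800M$ and accuracy $e^{-32}$. Then $n=16M$, and the polytope contains a ball of radius $r$. □

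**Corollary 3.3.** *Let $L\ge1800$ and $0<\varepsilon\le e^{-32}$. Consider problem (2) under the hypotheses of [15, Theorem 3.1], with known constants, together with (A1)–(A3). Count only evaluations of $f$ and $\varphi$. Then finding $x\in C$ with $\|\varphi(x)-\varphi(x^\dagger)\|\le\varepsilon$ has optimal deterministic worst-case cost $\Theta(L\log(1/\varepsilon))$. In contrast, $\|x-x^\dagger\|\le\varepsilon$ can be achieved at cost $O(\varepsilon^{-2})$, independently of $L$.*

*Proof.* Restriction (r3) of [15] makes the Lipschitz operator $g$ strongly monotone; see [15, (14)] and [13]. Hence $Sol(C,g)=\{\varphi(x^\dagger)\}$. The projection method approximates this point arbitrarily well without evaluating $f$ or $\varphi$. The two upper bounds now follow from Theorem 3.1(i) and from Lemma 2.3 with $\lambda=0$.

For the lower bound, take $C,\varphi,b$ from Step 6. Let $f=\varphi-b$, $g=I-b$ and $S=I$, and let the viscosity map be constant. Then $f$ is $1$-inverse strongly $\varphi$-monotone, and $g$ is $1$-Lipschitz and relaxed $(\frac14,1)$-cocoercive. Also, $\varphi$ is weakly continuous because the dimension is finite. Thus all operator hypotheses of [15] hold, and $\varphi(x^\dagger)=b$. Theorem 3.2(i) applies. □

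**Remark 3.1.** If (A3) is weakened to $L$-Lipschitz continuity, Theorem 3.2 still applies. Running the method of [9] to distance $\varepsilon/L$ then solves (T1) at cost $O(L\log(L/\varepsilon))$, so a logarithmic gap in $L$ remains for that class. We also leave open the logarithmic gap in $\varepsilon$ for (T2), and the cost of randomized methods that know $C$ completely. The triangular system (6) resembles Murty's example for complementary pivoting [12]. Here it serves to make each evaluation disclose only one new coordinate.
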